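# The Exact Limit of Generalised Least Squares in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained from serial correlation in the errors when conducting inference on one coefficient of a sparse regression. With $T$ observations, $p$ controls and sparsity $s$, the answer depends on $\kappa=\lim s\log p/\sqrt T$. Existing theory for the debiased *GLS Lasso* covers $\kappa=0$. For Gaussian time series with unknown, correlated controls and $\log T=o(\log p)$, we derive the exact minimax power envelope for every finite $\kappa$, and construct a test that attains it. The optimal weights whiten the data only partially. When the node-wise regression is sparse, there is an explicit finite $\kappa$ beyond which no test improves on the ordinary debiased *Lasso*. For independent data, the theorem gives the exact constants in the minimax rate $T^{-1/2}+s\log p/T$. For $\kappa=\infty$ we obtain the efficiency bound at general designs, including polynomial dimension.

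**JEL classification:** C12, C22, C55

## 1 Introduction

Since Aitken (1936), the standard remedy for serially correlated errors has been Generalised Least Squares (*GLS*). Chronopoulos, Chrysikou and Kapetanios (2022) carry it to high dimensions. They filter the data with an estimated autoregression and apply the debiased *Lasso* of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). In their simulations, this cuts the root mean squared error by a factor of up to three. Nobari and Gibberd (2024) give error bounds for the same penalised estimator under persistent errors. The alternative, studied by Adamek, Smeekes and Wilms (2023), is to leave the data unfiltered and correct the standard errors.

The inference theory of Chronopoulos et al. requires $s\log p/\sqrt T\to0$. In their main experiments this ratio lies between 0.6 and 1.9, although only three coefficients are non-zero. It is therefore natural to ask how much of the *GLS* gain a uniformly valid procedure can retain when the ratio does not vanish.

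Existing optimality theory, which concerns independent data, does not answer this question. Janková and van de Geer (2018) obtain efficiency bounds when the ratio vanishes. Javanmard and Montanari (2018) and Bellec and Zhang (2022) allow larger $s$ when knowledge of the design makes the bias negligible. When the bias is not negligible, Cai and Guo (2017) establish the rate $T^{-1/2}+s\log p/T$, and Xie and Huang (2026) study rates for general linear functionals. These results hold up to unspecified constants, whereas the gain from *GLS* is itself a constant. To our knowledge, no exact bound is available when the two terms of the rate are comparable, even for independent data.

A related literature, going back to Robins and Ritov (1997), warns that efficient weighting may need nuisance estimates that the data cannot deliver. Young and Shah (2024) characterise the influence functions that avoid this problem in partially linear and related models, and optimise within that class. Our bounds concern all procedures.

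We show that sparse controls can conceal a local failure of strict exogeneity, and we compute exactly how large the concealed failure can be. This gives the power envelope for every finite $\kappa$ (Theorem 1), the exact minimax constant for independent data (Corollary 1), and the optimal degree of whitening (Corollary 2). The same construction gives the efficiency bound for $\kappa=\infty$ (Theorem 2).

Several ingredients have precedents.

- The envelope has the form found by Donoho (1994) and Armstrong and Kolesár (2018, 2021) for a given convex set of biases. Here that set has to be derived from a non-convex model.
- The lower bound uses the truncated second moment method of Ingster (1997). The idea of hiding one sparse vector in both the design and the regression is from Cai and Guo (2017).
- The test builds on the convex programme of Javanmard and Montanari (2014), double selection (Belloni, Chernozhukov and Hansen, 2014), sample splitting (Chernozhukov et al., 2018) and the penalty of Foster and George (1994). Its analysis uses a graph decomposition in the spirit of Jin, Zhang and Zhang (2014).

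The sharp constant comes from combining an exponential balance constraint on the instrument with a single joint selection step.

Section 2 introduces the model. Sections 3 and 4 treat finite and infinite $\kappa$. Section 5 derives the optimal filter, and Section 6 discusses the results. All proofs are in the Supplement.

### Setup and notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of non-zero entries. For a function $G$ on $[-\pi,\pi]$, let $\int G=(2\pi)^{-1}\int_{-\pi}^{\pi}G(\omega)d\omega$ and $\|G\|_\infty=\sup_\omega\|G(\omega)\|$. The block Toeplitz matrix $\mathcal T_n(G)$ has $(t,t')$ block $\int e^{\mathrm i(t-t')\omega}G$, for $t,t'\le n$. A process with spectral density $G$ has covariance matrix $\mathcal T_n(G)$.

A *filter* is a square-integrable function $\psi=\sum_j\psi_{(j)}e^{\mathrm ij\omega}$ with real coefficients. It acts by $(\psi v)_t=\sum_j\psi_{(j)}v_{t+j}$, and it is *finite* if it is a trigonometric polynomial. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $C$ do not depend on $T$, and "w.p.a.1" means with probability approaching one.

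## 2 Theoretical considerations

Consider the regression
$$
y_t=\theta d_t+w_t'\beta+u_t,\qquad t=1,\dots,T,\tag{1}
$$
where $\theta$ is the coefficient of interest and $w_t\in\mathbb R^p$ contains the controls. Put $x_t=(d_t,w_t')'$.

**Assumption 1.** $\{x_t\}$ and $\{u_t\}$ are independent, zero-mean, stationary Gaussian processes with spectral densities $F$ and $f_u$. For fixed $M>1$ and $\rho\in(0,1)$, the eigenvalues of $F$ and $f_u$ lie in $[1/M,M]$, and the autocovariances at lag $j$ have norm at most $M\rho^{|j|}$.

**Assumption 2.** $\|\beta\|_0\le s$. For some $\gamma$ with $\|\gamma\|_0\le r$, the residual $v_t=d_t-w_t'\gamma$ satisfies $E(w_tv_{t+j})=0$ for all $j\in K$. The set $K\subset\mathbb Z$ is fixed. Either $0\in K$, or $K=\emptyset$ and $r=0$.

**Assumption 3.** $s\ge1$, $p\ge T^{1+\epsilon}$ for some $\epsilon>0$, and
$$
(r+s)\log p=o(T),\qquad \sqrt{rs}\,\log p=o(\sqrt T),\qquad s\log p/\sqrt T\to\kappa\in[0,\infty].
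$$

Assumption 3 is maintained throughout. We write $\mathcal P_T$ for the set of laws satisfying Assumptions 1 and 2.

**Remark 1.** The set $K$ records what is known about the design. The choice $K=\emptyset$ imposes nothing. The choice $K=\{0\}$ is the usual sparse node-wise regression. With $K=\{0,1,\dots\}$, $v_t$ is a shock, unrelated to current and past controls but free to move future ones. The regressors are strictly exogenous in every case, so *GLS* would be efficient if $p$ were fixed.

### 2.1 The limiting problem

Fix $M_0\in(1,M)$. Let $\mathcal S$ be the set of scalar spectral densities obeying the bounds of Assumption 1 with $M_0$ in place of $M$. It is convex, and compact under $\|\cdot\|_\infty$.

Fix $f,f_*\in\mathcal S$ and a non-empty closed convex set $\mathcal G\subset\mathcal S$. These will describe the errors, the identifying variation in $d_t$, and the controls. On the real Hilbert space of filters define
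$$
\langle\psi,m\rangle=\int\psi\bar mf_*,\qquad \|\psi\|_+^2=\int|\psi|^2f_*f,\qquad \|m\|_-^2=\int|m|^2f_*/f.
$$
For $g\in\mathcal G$, define the dual pair of norms
$$
N_g(\chi)^2=\frac{\int|\chi|^2f_*g}{\int g/f},\qquad N_g^*(m)^2=\int\frac gf\int\frac{|m|^2f_*}{g},
$$
and put $N(\chi)=\max_{g\in\mathcal G}N_g(\chi)$. Let $\mathcal H$ contain the filters whose coefficients vanish outside $K$. Let $\mathcal M$ be its orthogonal complement under $\langle\cdot,\cdot\rangle$. For $h>0$, our bounds are expressed through
$$
D(h,\kappa)=\inf\{\|h+m\|_-:\ m\in\mathcal M,\ g\in\mathcal G,\ N_g^*(m)\le2\kappa\},\qquad
V_K=\inf_{\psi\in\mathcal H,\ \langle\psi,1\rangle\neq0}\frac{\|\psi\|_+^2}{\langle\psi,1\rangle^2}.\tag{2}
$$

**Lemma 1.** *(i) If $\kappa<\infty$, then*
$$
D(h,\kappa)=\sup\{h\langle\psi_0+\chi,1\rangle-2\kappa N(\chi)\},\tag{3}
$$
*where the supremum is over finite filters $\psi_0\in\mathcal H$ and $\chi$ with $\|\psi_0+\chi\|_+\le1$.*

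*(ii) If $0\in K$, then $\min_{m\in\mathcal M}\|1+m\|_-^2=1/V_K$.*

### 2.2 Concealed endogeneity

A *centre* is a sequence $P^0_T\in\mathcal P_T$, with parameters $\theta^0,\beta^0,\gamma^0,F^0$, which satisfies Assumption 1 with $M_0$ and has $f_u=f$ and $f_v=f_*$. Here $f_v$ is the spectral density of $v_t$.

Call $m\in\mathcal M$ *smooth* if $f_*m$ is a finite filter. Membership of $\mathcal M$ means that the coefficients of $f_*m$ vanish on $K$. Truncating the Fourier series of $f_*m$ therefore shows that smooth filters are dense in $\mathcal M$.

Given a centre, let $Q(h,m,b)$ be the law under which $\{x_t\}$ is distributed as at the centre and
$$
y_t=(\theta^0+hT^{-1/2})d_t+w_t'(\beta^0-hT^{-1/2}\gamma^0)+T^{-1/2}(mv)_t+u'_t.\tag{4}
$$
The process $u_t'$ is Gaussian and independent of $\{x_t\}$, with spectral density $f+b^2T^{-1/2}\bar g_T$. Here $\bar g_T$ is the spectral density of one control, chosen in the proof independently of $(h,m,b)$. When $m\ne0$, the law (4) violates strict exogeneity.

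**Proposition 1.** *Fix a centre, $h\in\mathbb R$, $b>0$ and a smooth $m\in\mathcal M$. Suppose that one of the following holds.*

*(a) $0<\kappa<\infty$, $\log T=o(\log p)$, $\beta^0=\gamma^0=0$, $F^0=\operatorname{diag}(f_*,gI_p)$ for some $g\in\mathcal G$, and*
$$
J:=b^2\int g/f+b^{-2}\int|m|^2f_*/g<2\kappa.
$$

*(b) $\kappa=\infty$, $s\to\infty$ and $\|\beta^0\|_0\le s/2$.*

*Then $Q(h,m,b)$ is within total variation distance $o(1)$ of a finite mixture of laws in $\mathcal P_T$. Each of these laws has $\theta=\theta^0+h/\sqrt T$, $f_u=f$, $f_v=f_*$, $\gamma=\gamma^0$ and $\|F-F^0\|_\infty+\|\beta-\beta^0\|\le CT^{-1/4}$. In case (a), each also has $F_{ww}=gI_p$.*

**Remark 2.** The mixture selects a random sparse combination of controls. This combination responds to $mv$ with a coefficient of order $T^{-1/4}$, and enters (1) with a coefficient of the same order. The combination cannot be located. The product of the two effects remains, and it mimics endogeneity of order $T^{-1/2}$.

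## 3 Uniformly valid inference at the critical sparsity

Let $\nu_t=d_t-E(d_t\mid w_j,\ j\in\mathbb Z)$, with spectral density $f_\nu=1/(F^{-1})_{11}$. Let $\mathcal N_T(\eta)$ contain the laws in $\mathcal P_T$ such that:

1. $\xi'F_{ww}\xi\in\mathcal G$ for every unit vector $\xi\in\mathbb R^p$;
2. $\|f_u-f\|_\infty\le\eta$ and $\|f_\nu-f_*\|_\infty\le\eta$;
3. if $K\ne\emptyset$, then also $\|f_v-f_*\|_\infty\le\eta$.

Taking $\mathcal G=\mathcal S$ allows any dynamics and cross-correlation among the controls within the bounds $M_0,\rho$. The magnitudes of the entries of $\beta$ are unrestricted. For $K=\emptyset$, the dependence of $d_t$ on the controls may be strong and dense. For $K\neq\emptyset$, the third condition says that leads and lags of the controls explain little of $v_t$.

For $\alpha\in(0,1)$ and $h>0$, define the power envelope
$$
\pi_T(\eta)=\sup_\varphi\ \inf_{P\in\mathcal N_T(\eta):\ \theta=h/\sqrt T}E_P\varphi.
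$$
The supremum is over all randomised tests with $E_P\varphi\le\alpha$ for every $P\in\mathcal N_T(\eta)$ having $\theta=0$. Other null values are handled by subtracting a multiple of $d_t$ from $y_t$.

**Theorem 1.** *Let $\kappa<\infty$ and $\log T=o(\log p)$. Then*
$$
\lim_{\eta\downarrow0}\liminf_{T\to\infty}\pi_T(\eta)=\lim_{\eta\downarrow0}\limsup_{T\to\infty}\pi_T(\eta)=\Phi\big(D(h,\kappa)-z_\alpha\big).\tag{5}
$$

**Remark 3.** At $\kappa=0$ we have $D^2=h^2\int f_*/f$, which is the *GLS* bound. The least favourable laws have $f_u=f$ exactly and share one law for the controls. The loss for $\kappa>0$ therefore remains even when the error autoregression is known. The upper bound on power also applies to any larger model, for instance one with non-Gaussian mixing processes.

**Corollary 1.** *Under the conditions of Theorem 1, let $K=\emptyset$, $f\equiv\sigma^2$ and $f_*\equiv1/\Theta_{11}$, and let $\mathcal G$ consist of constants. Restrict $\mathcal N_T(\eta)$ to laws with i.i.d. observations, so that $\Theta_{11}$ is the reference value of the first diagonal entry of the precision matrix of $x_t$. Then (5) holds with*
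$$
D(h,\kappa)=\Big(\frac{h}{\sigma\sqrt{\Theta_{11}}}-2\kappa\Big)_+.
$$

Hence the smallest coefficient that can be detected uniformly with power $\Phi(z)>\alpha$ is asymptotically
$$
\sigma\sqrt{\Theta_{11}}\left(\frac{z_\alpha+z}{\sqrt T}+\frac{2s\log p}{T}\right).\tag{6}
$$
This is the exact form of the rate of Cai and Guo (2017) in the critical window. The constant 2 does not involve the condition number or restricted eigenvalues of the design.

### 3.1 Construction of the optimal test

Choose finite filters $\psi_0\in\mathcal H$ and $\chi\ne0$ which nearly attain (3), with $\psi=\psi_0+\chi$ and $\|\psi\|_+=1$. Write $N=N(\chi)$ and fix $\delta\in(0,1/3]$.

*Preliminary estimates.* Take $T_0=o(T)$ such that $(r+s+\sqrt{rsT})\log p=o(T_0)$. On the first $T_0$ observations, run the *Lasso* of $y_t$ on $x_t$ and of $d_t$ on $w_t$, with penalty $C\sqrt{\log p/T_0}$ for large $C$. Call the coefficients on the controls $\tilde\beta$ and $\tilde\gamma$, with $\tilde\gamma=0$ if $r=0$. Put $\hat v_t=d_t-w_t'\tilde\gamma$.

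The *main sample* consists of the $n\sim T$ dates $2T_0+L<t\le T-L$, where $L$ bounds the degrees of the filters. Vectors such as $y,d,\psi_0\hat v$, and the matrix $W$ of controls, refer to these dates. Let $H=\mathcal T_n(f)^{-1/2}$, and let $P_A$ project onto the columns of $HW$ indexed by $A$.

*Balanced instrument.* For $z\in\mathbb R^n$ write $\tilde z=H^{-1}z/N$ and $\zeta=\psi_0\hat v+z$. Take the shortest $z$ satisfying the convex constraints
$$
\sum_{|A|=l}\exp\Big(\frac{\|P_A\tilde z\|^2}{2+2\delta}\Big)\le p^{(1+\delta/2)l},\qquad1\le l\le q:=6s/\delta,\tag{7}
$$
$$
\zeta'd\ge n(\langle\psi,1\rangle-\delta),\qquad\zeta'\mathcal T_n(f)\zeta\le n(1+\delta).\tag{8}
$$
If there is none, do not reject. Both $z$ and $\zeta$ depend only on the regressors.

*Joint selection.* Put $Y=(Hy,\tilde z)\in\mathbb R^{n\times2}$ and $\lambda=(1+3\delta)\sqrt{2\log p}$. Choose
$$
\hat S\in\arg\max_{|A|\le5s/\delta}\big\{\|P_AY\|_F^2-\lambda^2|A|\big\}.\tag{9}
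$$
Let $\check\beta$ be the *GLS* estimate from the regression of $y$ on the controls in $\hat S$, with weight matrix $H^2$.

*Decision.* Let $\epsilon_0$ be an auxiliary normal draw with mean zero and variance $1+\delta-\zeta'\mathcal T_n(f)\zeta/n$. Reject when
$$
Z_T:=\frac{(\psi_0\hat v)'(y-W\tilde\beta)+z'(y-W\check\beta)}{\sqrt n}+\epsilon_0\ >\ (1+3\delta)^2\kappa N+\delta+z_\alpha\sqrt{1+\delta}.\tag{10}
$$

## 4 Uniformly valid inference beyond the critical sparsity

Let $0\in K$. For a finite $\psi\in\mathcal H$ with $\langle\psi,1\rangle\ne0$, define
$$
\hat\theta_\psi=\frac{(\psi\hat v)'(y-W\tilde\beta)}{(\psi\hat v)'d}.
$$
The choice $\psi=1$ gives the ordinary debiased *Lasso* with sample splitting. Given a centre, let $\mathcal B_T$ contain the laws in $\mathcal P_T$ with $f_u=f$, $f_v=f_*$, $\gamma=\gamma^0$ and
$$
\|F-F^0\|_\infty+\|\beta-\beta^0\|+|\theta-\theta^0|\le T^{-1/5}.
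$$

**Theorem 2.** *Let $\kappa=\infty$, $s\to\infty$ and $0\in K$. Take any centre with $\|\beta^0\|_0\le s/2$.*

*(i) For every estimator $\hat\theta$ and every bounded continuous non-decreasing $\ell\geq0$,*
$$
\liminf_T\sup_{P\in\mathcal B_T}E_P\,\ell(\sqrt T|\hat\theta-\theta|)\ge E\,\ell(|\mathcal N(0,V_K)|).
$$

*(ii) $\sqrt T(\hat\theta_\psi-\theta)\Rightarrow\mathcal N(0,\|\psi\|_+^2/\langle\psi,1\rangle^2)$ uniformly over the laws in $\mathcal P_T$ with $f_u=f$ and $f_v=f_*$. Hence the bound in (i) is sharp.*

*(iii) Suppose that $\sqrt T(\hat\theta-\theta^0)\Rightarrow\mathcal N(0,V)$ at the centre, with $0<V<V_K$. Then, for every $c>0$,*
$$
\inf_{P\in\mathcal B_T}P(\sqrt T|\hat\theta-\theta|\le c)\to0.
$$

**Remark 4.** For $K=\{0\}$ the ordinary debiased *Lasso* is efficient. By (iii), an estimator that achieves a smaller *GLS* variance at even one centre has Wald intervals whose minimal coverage tends to zero. Theorem 2 allows $p$ to be polynomial in $T$.

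**Remark 5.** If $f_*\equiv1$, then
$$
V_{\{0\}}=\int f,\qquad V_{\{0,1,\dots\}}=\exp\int\log f,\qquad V_{\mathbb Z}=\Big(\int1/f\Big)^{-1}.
$$
The middle identity is the Szegő–Kolmogorov formula. The bound is thus the arithmetic, geometric or harmonic mean of the error spectrum. In the middle case the optimal procedure is the forward filter of Hayashi and Sims (1983), although the regressors here are strictly exogenous.

## 5 Selection of the optimal filter

**Corollary 2.** *Let $K=\{0\}$ and $0<\kappa<\infty$.*

*(i) The envelope (5) equals the limiting power $\Phi(h/\sqrt{V_{\{0\}}}-z_\alpha)$ of the ordinary debiased Lasso if and only if*
$$
\kappa\ge\kappa^*:=\frac h2\min_{g\in\mathcal G}N_g^*(f/\bar f-1),\qquad\bar f=\int ff_*\Big/\int f_*.
$$

*(ii) If $f_*\equiv1$ and $\mathcal G$ consists of constants, then*
$$
D(h,\kappa)^2=\max_{\tau\ge0}\Big\{h^2\Big(\int\frac f{1+\tau f}\Big)^{-1}-\tau\Big(h^2+\frac{4\kappa^2}{\int1/f}\Big)\Big\}.\tag{11}
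$$
*The optimal filter $\psi$ is proportional to $1/(1+\tau f)$ at the maximiser.*

*(iii) If, in addition, $f=|1-\phi e^{\mathrm i\omega}|^{-2}$ with $0<|\phi|<1$, then*
$$
D(h,\kappa)^2=h^2\big\{(1+\phi^2)c-2|\phi|\sqrt{c^2-1}\big\},\qquad
c=\min\Big\{1+\frac{4\kappa^2}{h^2(1+\phi^2)},\ \frac{1+\phi^2}{1-\phi^2}\Big\},
$$
*and $\kappa^*=h|\phi|\sqrt{(1+\phi^2)/(2-2\phi^2)}$.*

Full *GLS* corresponds to $\tau=\infty$ and no filtering to $\tau=0$. The maximiser in (11) is finite for every $\kappa>0$. One should therefore whiten as if white noise of variance $1/\tau$ had been added to the errors.

Table 1 evaluates the formula in (iii), which corresponds to the simulation design of Chronopoulos et al. (2022).

*Table 1. Asymptotic power envelope for $h=3$ and $\alpha=0.05$.*

| $\phi$ | $\kappa=0$ (*GLS*) | $\kappa=0.5$ | $\kappa=1$ | $\kappa=2$ | $\kappa\ge\kappa^*$ (unfiltered) | $\kappa^*$ |
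|---|---|---|---|---|---|---|
| 0.5 | 0.96 | 0.89 | 0.84 | 0.83 | 0.83 | 1.37 |
| 0.9 | 0.99 | 0.96 | 0.89 | 0.69 | 0.37 | 5.89 |

## 6 Discussion

The efficiency of *GLS* comes from orthogonality between the errors and the leads and lags of the regressors. Sparse controls make these conditions uncertain, by an amount that Theorem 1 determines exactly. The full gain is available when $\kappa=0$. For positive $\kappa$, what remains depends on the error spectrum and on what is known about feedback from $d_t$ to the controls.

The results have limits. Attainability is proved for Gaussian processes. The optimal test uses $s$, $\mathcal G$ and approximate values of two scalar spectra, and it involves a search over subsets. We do not know whether a polynomial-time test attains (5) for correlated controls. The exact constant is established for $\log T=o(\log p)$, and its value for polynomial $p$ and $0<\kappa<\infty$ remains open.

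# Supplement

Section 7 proves the results of Section 2. Section 8 proves the theorems and corollaries. Section 9 contains auxiliary lemmas. We use four known facts.

**(F1)** If $Z\sim\mathcal N(0,\Gamma)$, $B$ is symmetric and $X=Z'BZ$, then $\operatorname{Var}X=2\|\Gamma^{1/2}B\Gamma^{1/2}\|_F^2$ and
$$
P\big(\pm(X-EX)\ge x\big)\le\exp\Big(-\frac{x^2}{2\operatorname{Var}X+4\|\Gamma\|\|B\|x}\Big).
$$
See Boucheron, Lugosi and Massart (2013, Chapter 2).

**(F2)** We have $\|\mathcal T_n(G)\|\le\|G\|_\infty$ and $\|\mathcal T_n(G)\|_F^2\le n\int\|G\|_F^2$, and $\mathcal T_n$ preserves the semidefinite order. Consider a product of scalar Toeplitz matrices with absolutely summable coefficients, and of inverses of such matrices with positive symbols. Its trace divided by $n$ converges to the integral of the corresponding product of symbols (Gray, 2006). By equicontinuity, the convergence is uniform when a symbol ranges over $\mathcal S$.

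**(F3)** If two covariance matrices have eigenvalues bounded away from zero, the total variation distance between the centred normal laws is at most $C$ times the Frobenius distance between the matrices. This follows from Pinsker's inequality. Next, let $L_A$ be the density of $\mathcal N(0,I+A)$ with respect to $\mathcal N(0,I)$. For $\|A\|,\|\tilde A\|\le1/4$, multiplying densities gives
$$
L_AL_{\tilde A}\,d\mathcal N(0,I)=\det(I-A\tilde A)^{-1/2}\,d\mathcal N(0,\Gamma),\qquad\Gamma=(I+\tilde A)(I-A\tilde A)^{-1}(I+A).
$$

**(F4)** For $\varepsilon\in(0,1)$, the indices of a symmetric matrix $R$ with zero diagonal can be split into at most $\lceil(6/\varepsilon)^4\rceil$ sets, each giving a principal submatrix of norm at most $\varepsilon\|R\|$ (Marcus, Spielman and Srivastava, 2015, Theorem 6.1).

## 7 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** (i) Fix $g$, and let $D_g$ be the minimum in (2) for this $g$. By continuity, we may allow arbitrary filters in (3). For feasible $m$ and $\psi=\psi_0+\chi$ with $\|\psi\|_+\le1$,
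$$
h\langle\psi,1\rangle=\langle\psi,h+m\rangle-\langle\chi,m\rangle\le\|h+m\|_-+2\kappa N_g(\chi).
$$
Hence $\sup\{h\langle\psi,1\rangle-2\kappa N_g(\chi)\}\le D_g$. If $D_g=0$, equality holds at $\psi_0=\chi=0$.

Otherwise let $m^*$ be the minimiser and put $\psi=(h+m^*)/(fD_g)$. Then $\|\psi\|_+=1$, and the first-order condition gives $\langle\psi,h+m\rangle\ge D_g$ for all feasible $m$. Let $\psi_0$ be the $N_g$-orthogonal projection of $\psi$ on $\mathcal H$, and put $\chi=\psi-\psi_0$. Then $g\chi\in\mathcal M$. Take $m=-2\kappa g\chi/N_g^*(g\chi)$, or $m=0$ if $\chi=0$. This gives $h\langle\psi,1\rangle-2\kappa N_g(\chi)\ge D_g$.

Finally, normalise each $g$ so that $\int g/f=1$. The normalised set is convex and compact. The objective is continuous, convex in $g$ and concave in $(\psi_0,\chi)$. Sion's minimax theorem yields (3).

(ii) The inequality $|\langle\psi,1\rangle|\le\|\psi\|_+\|1+m\|_-$ holds for $\psi\in\mathcal H$ and $m\in\mathcal M$. At the minimiser $m^*$, the filter $(1+m^*)/f$ is orthogonal to $\mathcal M$. It therefore lies in $\mathcal H$, and it gives equality. ∎

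**Proof of Proposition 1.** In this proof $x_t$ denotes $(v_t,w_t')'$, and $F$ denotes its spectral density at the centre. The change of coordinates and its inverse are bounded, since $\|\gamma^0\|\le C$. Let $\mathbf e$ be the basis vector for $v_t$, and $\mathbf e_i$ the one for control $i$. With $e_t=y_t-\theta^0d_t-w_t'\beta^0$, the data are equivalent to $(x_t,e_t)_{t\le T}$.

*Step 1: the laws in the mixture.* Put $a=F\mathbf e\bar m$, and let $a_T$ be its Fourier truncation at lag $\lfloor\log\log T\rfloor$. By Wiener's lemma, $m$ has absolutely summable coefficients. Assumption 1 then gives $\|a_T\|_\infty\le C$ and $\|a_T-a\|_\infty\to0$.

Let $\xi$ be a unit vector supported on $k$ controls, where $k=s$ in case (a) and $k=\lfloor\min(s/4,\sqrt T)\rfloor$ in case (b). Define $P_\xi$ by $f_u=f$, $\gamma=\gamma^0$ and
$$
F_\xi=F+b^{-1}T^{-1/4}(a_T\xi'+\xi a_T^*),\qquad\theta=\theta^0+hT^{-1/2},\qquad\beta=\beta^0-hT^{-1/2}\gamma^0+bT^{-1/4}\xi.
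$$
The autocovariances change by $O(T^{-1/4})$, and only up to lag $\log\log T$. Since $M_0<M$, Assumption 1 holds for large $T$.

The density $f_v$ is unchanged. So is $E(w_tv_{t+j})$ for $j\in K$, because $\int e^{\mathrm ij\omega}\mathbf e'a=\langle e^{\mathrm ij\omega},m\rangle=0$. In case (b), Assumption 3 gives $r=o(s)$, so $\|\beta\|_0\le s$. In case (a), $a_T$ is a multiple of $\mathbf e$, so $F_{ww}$ is unchanged. Thus $P_\xi$ has all the stated properties.

*Step 2: the prior.* Since $\mathcal S$ is compact, it can be covered by at most $\log T$ balls of radius $o(1)$. Hence there is a set $\mathcal I_0$ of at least $p/\log T$ controls whose spectral densities are uniformly within $o(1)$ of one of them, $\bar g_T$. In case (a), take all controls and $\bar g_T=g$.

Let $\mathcal I=\mathcal I_0$ in case (a). In case (b), Step 5 selects $\mathcal I\subset\mathcal I_0$ with $|\mathcal I|\ge p/(C\log^5p)$. Form $k$ disjoint blocks in $\mathcal I$, each of size $n_0=\lfloor|\mathcal I|/k\rfloor$. Independently in each block, draw one index and one sign uniformly. Let $\sigma\in\{0,\pm1\}^{p+1}$ be the resulting vector, and put $\xi=\sigma/\sqrt k$. Then
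$$
E\xi\xi'\le I/(kn_0),\qquad kn_0\to\infty.\tag{7.1}
$$

*Step 3: linearisation.* Under $P_\xi$ we have $e_t=c'x_t+u_t$, with $c=hT^{-1/2}\mathbf e+bT^{-1/4}\xi$. The cross-spectrum of $x$ with $e$, and the spectrum of $e$, are
$$
F_\xi c=bT^{-1/4}F\xi+T^{-1/2}\{hF\mathbf e+a_T+\xi(a_T^*\xi)\}+O(T^{-3/4}),
$$
$$
f+c'F_\xi c=f+b^2T^{-1/2}\xi'F\xi+O(T^{-3/4}).
$$
Under $Q=Q(h,m,b)$ they are $T^{-1/2}(hF\mathbf e+a)$ and $f+b^2T^{-1/2}\bar g_T+O(T^{-1})$. The two joint spectral densities therefore differ by $T^{-1/4}\Lambda(\xi)+T^{-1/2}\mathcal R_\xi$, where
$$
\Lambda(\xi)=\begin{pmatrix}b^{-1}(a_T\xi'+\xi a_T^*)&bF\xi\\ b\xi'F&0\end{pmatrix},\qquad
\|\mathcal R_\xi\|_F\le C\Big(|a_T^*\xi|+\Big|\sum_{i\ne i'}\xi_i\xi_{i'}F_{ii'}\Big|\Big)+o(1).
$$
Both random terms have second moment at most $C/(kn_0)$. For the first this follows from (7.1). For the second, the random signs give the bound $2(kn_0)^{-2}\sum|F_{ii'}|^2$, where the sum is over the $kn_0$ indices in the blocks.

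Let $\Sigma$ be the covariance matrix of the data under $Q$, and standardise the data by $\Sigma^{-1/2}$. By (F2) and (F3), we may replace $P_\xi$ by $\mathcal N(0,I+A(\xi))$ at an average total variation cost of $o(1)$, where
$$
A(\xi)=T^{-1/4}\Sigma^{-1/2}\mathcal T_T(\Lambda(\xi))\Sigma^{-1/2}.
$$
It remains to prove that $E_\xi L_{A(\xi)}\to1$ in $L^1(\mathcal N(0,I))$.

*Step 4: the second moment.* Ordering the data as $(x,e)$, we can write $A(\xi)=T^{-1/4}(\Xi B'+B\Xi')$ with
$$
\Xi=\Sigma^{-1/2}\begin{pmatrix}I&\mathcal T_T(F)\\0&0\end{pmatrix}(I_{2T}\otimes\xi),\qquad
B=\Sigma^{-1/2}\begin{pmatrix}b^{-1}\mathcal T_T(a_T)&0\\0&bI_T\end{pmatrix}.
$$
Both matrices have $2T$ columns and bounded norm. So $A(\xi)$ is linear in $\xi$, has rank at most $4T$, and has norm at most $CT^{-1/4}\|\xi\|$.

Let $\tilde\xi$ be an independent copy of $\xi$, and write $A=A(\xi)$ and $\tilde A=A(\tilde\xi)$. Then $\det(I-A\tilde A)^{-1/2}=\exp(X_1+X_2)$, where
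$$
X_1=\tfrac12\operatorname{tr}(A\tilde A)=\sqrt T\,\xi'R\tilde\xi,\qquad X_2=\sum_{j\ge2}\frac{\operatorname{tr}(A\tilde A)^j}{2j}.
$$
Here $R$ is a symmetric matrix indexed by the controls. It satisfies $\|R\|\le C$ and does not depend on $\mathcal I$.

The rank and norm bounds give $|X_2|\le C$, and show that the terms with $j\ge3$ sum to $O(T^{-1/2})$. Expand $T\operatorname{tr}(A\tilde A)^2$ into sixteen traces. By cyclicity, each is the trace of a product of four bounded $2T\times2T$ matrices. One of the four is $\Xi'B$, $\Xi'\tilde\Xi$ or a transpose of these. By (7.1), that factor has expected squared Frobenius norm at most $CT/(kn_0)$. Hence $E|\operatorname{tr}(A\tilde A)^2|\le C(kn_0)^{-1/2}$, and
$$
Ee^{cX_2}\to1\quad\text{for every fixed }c.\tag{7.2}
$$

*Step 5: case (b).* Apply (F4) with $\varepsilon=1/\log p$ to the off-diagonal part of $R$ on $\mathcal I_0$. Let $\mathcal I$ be the largest set of the partition. We have $\sqrt T/k=o(\log p)$. Also $k/n_0\le CT\log^5p/p\le p^{-c_0}$ for some $c_0>0$.

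Split $X_1=X_{\rm d}+X_{\rm o}$ according to the diagonal and off-diagonal parts of $R$. By independence across blocks,
$$
Ee^{3X_{\rm d}}\le(1+p^{o(1)}/n_0)^k\to1.
$$
Next, $3X_{\rm o}=\sigma'R_{\rm o}\tilde\sigma$ for a matrix $R_{\rm o}$ on $\mathcal I$ with $\|R_{\rm o}\|=o(1)$. Condition on the two supports, and let $R_1$ be the corresponding submatrix. Since $\cosh x\le e^{x^2/2}$, we may bound the expectation over each vector of signs by the expectation over standard normals. This gives the bound $\det(I-R_1'R_1)^{-1/2}\le\exp\|R_1\|_F^2$.

Given the support of $\sigma$, put $c_{i'}=\sum_{i:\sigma_i\ne0}(R_{\rm o})_{ii'}^2$. Then $c_{i'}\le1$ and $\sum c_{i'}\le k$. Using $e^x\le1+2x$ on $[0,1]$ in each block, we obtain $Ee^{3X_{\rm o}}\le\exp(2k/n_0)\to1$.

Hölder's inequality and (7.2) give $\limsup Ee^{X_1+X_2}\le1$. By (F3), $E_\xi L_{A(\xi)}\to1$ in $L^2$.

*Step 6: case (a).* Changing the sign of control $i$ preserves $\Sigma$, negates $\Lambda(\mathbf e_i)$ and fixes $\Lambda(\mathbf e_{i'})$ for $i'\ne i$. Hence $R$ is diagonal, and by symmetry its diagonal entries are equal. Up to $O(T^{-1/2})$ in norm, $\Sigma$ is the covariance matrix of independent series with spectra $f_*,g,\dots,g,f$. So (F2) gives $R_{ii}\to J$. Put
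$$
\mu^2=\sqrt TR_{ii}/k=(J/\kappa+o(1))\log p.
$$
Since $J<2\kappa$, we can choose $\delta\in(0,1)$ with $(1/2+\delta)J/\kappa<1-\delta$.

For the standardised data $Z$, let $\mathsf S(\Delta)=(Z'\Delta Z-\operatorname{tr}\Delta)/2$. Define the event
$$
\mathcal E_\xi=\{\mathsf S(A(\xi_i\mathbf e_i))\le(1+\delta)\mu^2\text{ for all }i\text{ with }\xi_i\ne0\}.
$$
Under $\mathcal N(0,I+A(\xi))$, each of these statistics has mean $\mu^2$ and variance $(1+o(1))\mu^2$. By (F1), $\mathcal E_\xi$ fails with probability at most $k\exp(-\delta^2\mu^2/3)$. This tends to zero because $k=p^{o(1)}$.

Thus $\bar L=E_\xi(L_{A(\xi)}1_{\mathcal E_\xi})$ has mean tending to one under $\mathcal N(0,I)$, and it differs from $E_\xi L_{A(\xi)}$ by $o(1)$ in $L^1$. It suffices to show $\limsup E\bar L^2\le1$. By (F3),
$$
E\bar L^2\le E_{\xi,\tilde\xi}\big[e^{X_1+X_2}\,P_\Gamma(\mathcal E_\xi)\big],
$$
where $P_\Gamma=\mathcal N(0,\Gamma)$ and $\|\Gamma-I-A-\tilde A\|\le CT^{-1/2}$.

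Let $l$ be the number of indices at which $\xi_i=\tilde\xi_i\ne0$. Then $X_1\le l\mu^2$. By (7.2), the pairs with $l=0$ contribute at most $1+o(1)$.

For $l\ge1$, let $\Delta$ be the sum of $A(\xi_i\mathbf e_i)$ over those indices. It has rank at most $4T$, norm $o(1)$ and $\|\Delta\|_F^2=2l\mu^2$. Under $P_\Gamma$, the statistic $\mathsf S(\Delta)$ has variance $(1+o(1))l\mu^2$ and mean
$$
\tfrac12\operatorname{tr}\{\Delta(\Gamma-I)\}=2l\mu^2+O(\|\Delta\|_F)=(2+o(1))l\mu^2.
$$
On $\mathcal E_\xi$ it is at most $(1+\delta)l\mu^2$. By (F1), uniformly in $l\ge1$,
$$
e^{X_1+X_2}P_\Gamma(\mathcal E_\xi)\le C\exp\big[l\mu^2\{1-(1-\delta)^2/2+o(1)\}\big]\le Cp^{(1-\delta)l}.
$$
A given value of $l$ has probability at most $(k/n_0)^l\le(2k^2/p)^l$. These pairs therefore contribute at most $C\sum_{l\ge1}(2k^2p^{-\delta})^l\to0$. ∎

## 8 Proofs of Theorems 1 and 2 and Corollaries 1 and 2

**Proof of Theorem 1: no test does better.** Fix $\eta>0$ and $\varepsilon>0$, and suppose first that $\kappa>0$. Choose $g\in\mathcal G$ and a smooth $m\in\mathcal M$ with $N_g^*(m)<2\kappa$ and $\|h+m\|_-\le D(h,\kappa)+\varepsilon$. Use the centre of Proposition 1(a), with $\theta^0=0$.

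For the filters $\pm m/2$, the infimum of $J$ over $b$ equals $N_g^*(m)$. So some $b>0$ gives $J<2\kappa$. Proposition 1 approximates $Q(0,-m/2,b)$ by a mixture of laws with $\theta=0$, and $Q(h,m/2,b)$ by a mixture with $\theta=h/\sqrt T$. All these laws have $f_\nu=f_*+O(T^{-1/2})$, so they lie in $\mathcal N_T(\eta)$ for large $T$. Lemma 9.1 gives
$$
\limsup_T\pi_T(\eta)\le\Phi(D(h,\kappa)+\varepsilon-z_\alpha).
$$
If $\kappa=0$, apply Lemma 9.1 to $Q(0,0,0)$ and $Q(h,0,0)$, which themselves lie in $\mathcal N_T(\eta)$.

**Proof of Theorem 1: attainment.** If $D(h,\kappa)=0$, the constant test $\alpha$ suffices. Otherwise Lemma 1 supplies filters as in Section 3.1, after rescaling and, if necessary, a small perturbation of $\chi$.

Fix the filters and $\delta$, and take $\eta$ small in terms of them. Consider any sequence of laws in $\mathcal N_T(\eta)$ with $\theta\in\{0,h/\sqrt T\}$. Since the sequence is arbitrary, the conclusions are uniform. Let $S$ be the support of $\beta$.

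If $G$ is a centred normal vector in an $l$-dimensional subspace, with covariance at most $(1+\delta/2)I$, then
$$
E\exp\{\|G\|^2/(2+2\delta)\}\le(3/\delta)^{l/2}.\tag{8.1}
$$

*Step 1: the programme is feasible.* We show that $z^\circ=\chi\nu$ satisfies (7) and (8) w.p.a.1. It is normal and independent of $W$, with covariance at most $(1+C\eta)\mathcal T_n(|\chi|^2f_*)$. Write $g_\xi=\xi'F_{ww}\xi\in\mathcal G$. By Lemma 9.2 and (F2), w.p.a.1 and uniformly over unit $\xi$ with $\|\xi\|_0\le q$,
$$
\frac{\xi'W'\mathcal T_n(|\chi|^2f_*)W\xi}{\|HW\xi\|^2}=N_{g_\xi}(\chi)^2+o(1)\le N^2+o(1).
$$
Since $(HW\xi)'\tilde z^\circ=\xi'W'z^\circ/N$, the conditional covariance of $P_A\tilde z^\circ$ is then at most $(1+\delta/2)I$ for all $|A|\le q$. By (8.1) and Markov's inequality, (7) fails with conditional probability at most
$$
\sum_{l\ge1}\{(3/\delta)^{1/2}p^{-\delta/2}\}^l\to0.\tag{8.2}
$$

For (8), write $\psi_0\hat v+z^\circ=\psi\nu+\psi_0(\hat v-\nu)$. The last term vanishes if $K=\emptyset$. Otherwise $v-\nu$ has spectral density $f_v-f_\nu\le2\eta$, so by (F1) and Lemma 9.3 the last term has squared norm at most $n(C\eta+o_P(1))$. By (F1) and (F2),
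$$
(\psi\nu)'d/n=\langle\psi,1\rangle+O(\eta)+o_P(1),\qquad(\psi\nu)'\mathcal T_n(f)(\psi\nu)/n=1+O(\eta)+o_P(1).
$$
Thus (8) holds w.p.a.1.

*Step 2: a joint bound for the two noise vectors.* Put $\varepsilon=H(u+\theta d)$, $Y_0=(HW\beta,0)$ and $Y_1=(\varepsilon,\tilde z)$, so that $Y=Y_0+Y_1$. Given the regressors, $\tilde z$ is fixed and $Hu$ is normal with covariance at most $(1+\delta/2)I$.

By (7), (8.1) and Markov's inequality, the conditional probability that
$$
\|P_AHu\|^2+\|P_A\tilde z\|^2>2(1+\delta)^2|A|\log p\quad\text{for some }1\le|A|\le q
$$
is again at most (8.2). Moreover $\|\theta Hd\|=O_P(1)$. Therefore, w.p.a.1,
$$
\|P_AY_1\|_F\le\lambda_1\sqrt{|A|}\quad\text{for all }|A|\le q,\qquad\lambda_1=(1+2\delta)\sqrt{2\log p}.\tag{8.3}
$$

*Step 3: omitted variables.* Let $U=\hat S\cup S$, so $|U|\le q$. Compare $\hat S$ with $S$ in (9), and use $(P_U-P_S)Y=(P_U-P_S)Y_1$. This gives
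$$
\lambda^2(|\hat S|-s)\le\|(P_U-P_S)Y_1\|_F^2\le\lambda_1^2(|\hat S|+s).
$$
It follows that $|\hat S|\le4s/\delta$, so $U$ is admissible in (9). Comparing $\hat S$ with $U$ gives
$$
\|(P_U-P_{\hat S})Y\|_F^2\le\lambda^2s.\tag{8.4}
$$
The inner product of two vectors is at most half the sum of their squared norms in absolute value. Hence
$$
|\tilde z'(P_U-P_{\hat S})Hy|\le\lambda^2s/2=(1+3\delta)^2s\log p.\tag{8.5}
$$

*Step 4: every selected variable is linked to $S$.* Let $\tilde\Sigma=E(W'H^2W)/n$. Its eigenvalues are bounded above and away from zero. Join controls $i$ and $i'$ when $|\tilde\Sigma_{ii'}|>1/T$. This deterministic graph has degrees at most $CT^2$.

Let $A$ be the union of those components of the subgraph induced on $U$ that do not meet $S$. We claim that $A=\emptyset$ w.p.a.1.

There are no edges between $A$ and $U\setminus A$, so that block of $\tilde\Sigma$ has norm at most $q/T$. Lemma 9.2 and $q\log p=O(\sqrt T)$ then give, w.p.a.1,
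$$
\vartheta:=\|P_AP_{U\setminus A}\|=O(T^{-1/4}).
$$
Suppose that $A\ne\emptyset$. Put $B=\hat S\setminus A$ and $G=\|(P_{\hat S}-P_B)Y\|_F$. Comparing $\hat S$ with $B$ in (9) gives $G\ge\lambda\sqrt{|A|}$.

On the other hand, $P_{\hat S}-P_B$ projects onto the range of $(I-P_B)P_A$, and $\|P_BP_A\|\le\vartheta$. Hence
$$
\sqrt{1-\vartheta^2}\,G\le\|P_A(I-P_B)Y\|_F\le\|P_AY_1\|_F+\vartheta\|Y_0-P_BY\|_F.
$$
The last step uses that the columns of $Y_0-P_BY$ lie in the range of $P_{U\setminus A}$. By (8.3) and (8.4),
$$
\|Y_0-P_BY\|_F\le\|P_UY_1\|_F+\|(P_U-P_{\hat S})Y\|_F+G\le2\lambda\sqrt q+G.
$$
Since $\vartheta\lambda\sqrt q=O(1)$ and $\lambda_1\to\infty$, we obtain $G\le(1+o(1))\lambda_1\sqrt{|A|}$. This contradicts $G\ge\lambda\sqrt{|A|}$ and proves the claim.

*Step 5: overfitting is negligible.* By Step 4, $U$ is obtained from $S$ by adding at most $q$ vertices, each adjacent to one already present. It therefore belongs to a deterministic family of at most $(q+1)(CqT^2)^q=\exp\{O(q\log T)\}$ sets. A union bound using (8.1) gives
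$$
\|P_U\varepsilon\|^2=O_P(q\log T)=o_P(s\log p).
$$
Combining this with (8.3), we obtain
$$
|\tilde z'P_U\varepsilon|=o_P(\sqrt T).\tag{8.6}
$$

*Step 6: size and power.* Since $HW\beta$ lies in the range of $P_U$,
$$
z'(y-W\check\beta)=N\tilde z'(I-P_{\hat S})Hy=z'(u+\theta d)-N\tilde z'P_U\varepsilon+N\tilde z'(P_U-P_{\hat S})Hy.
$$
By (8.5), (8.6) and Lemma 9.3,
$$
\big|Z_T-(n^{-1/2}\zeta'u+\epsilon_0)-n^{-1/2}\theta\zeta'd\big|\le(1+3\delta)^2\kappa N+o_P(1).
$$
Given the regressors, $n^{-1/2}\zeta'u+\epsilon_0$ is centred normal with variance $1+\delta+O(\eta)$. For small $\eta$, the limiting size of (10) is therefore strictly below $\alpha$, and the test has level $\alpha$ for large $T$.

When $\theta=h/\sqrt T$, (8) gives $n^{-1/2}\theta\zeta'd\ge h(\langle\psi,1\rangle-\delta)+o(1)$. Hence
$$
\lim_{\eta\downarrow0}\liminf_T\pi_T(\eta)\ge\Phi\Big(\frac{h(\langle\psi,1\rangle-\delta)-2(1+3\delta)^2\kappa N-\delta}{\sqrt{1+\delta}}-z_\alpha\Big).
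$$
Let $\delta\downarrow0$ and take the supremum in (3). ∎

**Proof of Corollary 1.** Here $\mathcal M$ contains all filters and $N_g^*=\|\cdot\|_-$. So $D=(\|h\|_--2\kappa)_+$, which is the stated value, and it is attained by a constant $m$. For constant $m$, the laws $P_\xi$ have constant spectral densities, so their observations are i.i.d. Both parts of the proof of Theorem 1 therefore apply to the restricted class. ∎

**Proof of Theorem 2.** (i) Fix $b>0$ and a smooth $m\in\mathcal M$. By Lemma 9.1, the family $h\mapsto Q(h,hm,b)$ is locally asymptotically normal with information $\|1+m\|_-^2$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
$$
\sup_{\mathcal A}\liminf_T\max_{h\in\mathcal A}E_{Q(h,hm,b)}\,\ell\big(|\sqrt T(\hat\theta-\theta^0)-h|\big)\ge E\,\ell\big(|\mathcal N(0,\|1+m\|_-^{-2})|\big),
$$
where $\mathcal A$ ranges over finite subsets of $\mathbb R$. By Proposition 1(b), each expectation on the left is at most the maximal risk over $\mathcal B_T$, plus $o(1)$. Optimise over $m$ and use Lemma 1(ii).

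(ii) By Lemma 9.3,
$$
\sqrt n(\hat\theta_\psi-\theta)=\frac{n^{-1/2}(\psi\hat v)'u+o_P(1)}{n^{-1}(\psi v)'d+o_P(1)}.
$$
By (F1) and Assumption 2, the denominator converges to $\langle\psi,1\rangle$. Given the regressors, $n^{-1/2}(\psi\hat v)'u$ is centred normal. Its variance converges in probability to $\|\psi\|_+^2$, by (F1), (F2) and Lemma 9.3. Finite filters are dense in $\mathcal H$, so the bound is sharp.

(iii) Fix $h>0$ and let $\varphi=1\{\sqrt T(\hat\theta-\theta^0)\ge h-c\}$. At the centre, $E\varphi\to\alpha_h:=\Phi(-(h-c)/\sqrt V)$. By (F2) and (F3), the centre is within total variation distance $Cb^2$ of $Q(0,0,b)$, where $C$ does not depend on $b$.

When $\theta=\theta^0+h/\sqrt T$, the event $\sqrt T|\hat\theta-\theta|\le c$ implies $\varphi=1$. For small $b$, Proposition 1(b) and Lemma 9.1 therefore give
$$
\limsup_T\inf_{P\in\mathcal B_T}P(\sqrt T|\hat\theta-\theta|\le c)\le\Phi\big(\Phi^{-1}(\alpha_h+Cb^2)+h\|1+m\|_-\big).
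$$
Let $b\downarrow0$ and optimise over $m$. The bound becomes $\Phi(h/\sqrt{V_K}-(h-c)/\sqrt V)$, which tends to zero as $h\to\infty$. ∎

**Proof of Corollary 2.** (i) Without the constraint on $N_g^*$, the unique minimiser in (2) makes $(h+m)/f$ constant. It is $m=h(f/\bar f-1)$, with value $h/\sqrt{V_{\{0\}}}$. Any minimising sequence converges to it, and the feasible set of filters is closed because $\mathcal G$ is compact. So $D$ equals this value exactly when this $m$ is feasible.

(ii) With $m_1=h+m$, we minimise $\int|m_1|^2/f$ subject to $\int m_1=h$ and $\int|m_1|^2\le h^2+4\kappa^2/\int f^{-1}$. The point $m_1=h$ is strictly feasible, so Lagrange duality holds with a finite multiplier $\tau$. The Lagrangian is minimised at $m_1\propto f/(1+\tau f)$, which gives (11). By the proof of Lemma 1, $\psi\propto m_1/f$.

(iii) Put $x=1+\phi^2+\tau$. Then $\int f/(1+\tau f)=(x^2-4\phi^2)^{-1/2}$. With $c_1=1+4\kappa^2/\{h^2(1+\phi^2)\}$, (11) becomes
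$$
D^2/h^2=\max_{x\ge1+\phi^2}\big\{\sqrt{x^2-4\phi^2}-c_1(x-1-\phi^2)\big\}.
$$
The objective is concave, with stationary point $x=2|\phi|c_1/\sqrt{c_1^2-1}$. This point is admissible exactly when $c_1\le(1+\phi^2)/(1-\phi^2)$. Otherwise the maximum is $1-\phi^2$, attained at the endpoint. Substitution gives both formulas. ∎

## 9 Proofs of auxiliary results

**Lemma 9.1.** *Fix a centre, $b\ge0$ and smooth $m_0,m_1,m$. Add the whole path of $\{x_t\}$ to the data. Any test with asymptotic level $\alpha$ under $Q(h_0,m_0,b)$ has limiting power at most $\Phi(\|h_1+m_1-h_0-m_0\|_--z_\alpha)$ under $Q(h_1,m_1,b)$. The family $h\mapsto Q(h,hm,b)$ is locally asymptotically normal with information $\|1+m\|_-^2$.*

*Proof.* Put $\Delta=h_1+m_1-h_0-m_0$. The regressors have the same law under both measures. Given them, $y$ is normal with covariance $\Omega=\mathcal T_T(f+b^2T^{-1/2}\bar g_T)$, and the two means differ by $T^{-1/2}\Delta v$.

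Under the first law, the log-likelihood ratio is therefore conditionally $\mathcal N(-\sigma_T^2/2,\sigma_T^2)$, where $\sigma_T^2=(\Delta v)'\Omega^{-1}(\Delta v)/T$. By (F1) and (F2), $\sigma_T^2\to\|\Delta\|_-^2$ in probability. The Neyman–Pearson lemma gives the first claim. For the second, take $\Delta=h(1+m)$ and note that the log-likelihood ratio is exactly quadratic in $h$. ∎

**Lemma 9.2.** *Let the rows of $X$ be $n$ consecutive values of $x_t'$. Let $B$ be a deterministic symmetric matrix with $\|B\|\le C$, and let $q\ge1$ satisfy $q\log p=o(n)$. Then, w.p.a.1 uniformly over $\mathcal P_T$, every principal submatrix of $(X'BX-EX'BX)/n$ of order at most $q$ has norm at most $C\sqrt{q\log p/n}$.*

*Proof.* For a unit vector $\xi$, the vector $X\xi$ is normal with covariance at most $MI$. By (F1), $\xi'X'BX\xi$ deviates from its mean by more than $C\sqrt{nq\log p}$ with probability at most $2p^{-3q}$, for large $C$. Take a union bound over the supports and over a $1/4$-net of each unit sphere, which has at most $9^q$ points. ∎

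**Lemma 9.3.** *For every finite $\psi\in\mathcal H$, uniformly over $\mathcal P_T$,*
$$
\|\psi\hat v-\psi v\|^2=o_P(T),\qquad(\psi\hat v)'W(\beta-\tilde\beta)=o_P(\sqrt T).
$$

*Proof.* If $K=\emptyset$ then $\psi=0$, so assume $0\in K$. On the first $T_0$ dates, (F1) shows that all entries of $\sum x_tu_t$ and $\sum w_tv_t$ are at most $C\sqrt{T_0\log p}$ in absolute value, w.p.a.1.

By Lemma 9.2, the sample Gram matrix has sparse eigenvalues in $[1/(2M),2M]$, up to any order that is a fixed multiple of $r+s$. Lemma 4.1(ii) of Bickel, Ritov and Tsybakov (2009) converts this into a restricted eigenvalue bound. The proof of their Theorem 7.2 uses the noise only through the preceding entrywise bound. It gives
$$
\|\Delta_\beta\|^2=O_P(s\log p/T_0),\qquad\|\Delta_\gamma\|^2=O_P(r\log p/T_0),
$$
where $\Delta_\beta=\beta-\tilde\beta$ and $\Delta_\gamma=\gamma-\tilde\gamma$. By the choice of $T_0$, both norms are $o_P(1)$ and their product is $o_P(T^{-1/2})$.

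The cross-covariance between the values of $(x_t,u_t)$ for $t\le T_0$ and those for $2T_0<t\le T$ has Frobenius norm at most $CT\sqrt p\,\rho^{T_0}\to0$. By (F3), we may treat the two blocks as independent.

Condition on the first block. Since $\hat v_t-v_t=w_t'\Delta_\gamma$, the first quantity in the lemma has mean $O(n\|\Delta_\gamma\|^2)$. Assumption 2 gives $E\{(\psi v)_tw_t\}=0$, so the second has mean $O(n\|\Delta_\gamma\|\|\Delta_\beta\|)$. By (F1), its variance is $O(n\|\Delta_\beta\|^2(1+\|\Delta_\gamma\|^2))$. The inequalities of Markov and Chebyshev complete the proof. ∎
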